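# A Short Proof of the Approximate Duality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Scovel, Hush and Steinwart showed that three notions of approximate primal–dual solution of a convex program agree up to a factor of two in the tolerance. We give a short proof whose only nonelementary tool is one application of the algebraic Hahn–Banach theorem. Two of the six inclusions need a regularity condition that the original proof uses without stating it. The condition is automatic in Banach spaces and holds whenever the objective is continuous; an example shows that it cannot be omitted in general. Under it, we show that the $\epsilon$-saddle points are exactly the solutions of the $\epsilon$-Kuhn–Tucker conditions. We also give a direct proof, with smaller constants, of the same authors' error bound for quadratic programs that have no duality gap and satisfy a modulus condition.

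**Keywords** Lagrangian duality · Approximate saddle points · Kuhn–Tucker conditions · Hahn–Banach theorem · Quadratic programming

## 1 Introduction

A numerical method for a convex program usually stops at a pair $(x,\lambda)$ that is only nearly optimal, and its quality can be measured in three ways. One may ask that $x$ be nearly a minimizer and $\lambda$ nearly a Kuhn–Tucker vector, that the pair be nearly a saddle point of the Lagrangian, or that it nearly satisfy the Kuhn–Tucker conditions. For exact solutions these requirements are equivalent [2, Theorem 28.3], and approximate Kuhn–Tucker conditions in $\mathbb R^n$ were studied by Strodiot et al. [3]. The main theorem of Scovel, Hush and Steinwart [1, Theorem 2.1] states that, in a locally convex space, each requirement with tolerance $\epsilon$ implies the other two with tolerance $2\epsilon$. Their proof, the only one we know of, introduces a fourth family of sets and establishes six auxiliary inclusions. Its analytic content is imported through repeated use of the sum rule for $\epsilon$-subdifferentials (see [4] and [5, Theorem 2.8.3]).

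In Sect. 2 we show instead that all three requirements are instances of one double inequality,
$$f_0(x)-\epsilon\le s\le g(\lambda)+\epsilon ,$$
where $f_0$ is the objective and $g$ is the dual function. For the first, $s$ is the optimal value. For the other two, $s$ is the value of the Lagrangian. The only step that takes work is the construction of the subgradients, and we obtain all of them at once from a linear minorant of an explicit sublinear function. No sum rule, conjugate function, or induction on the constraints is used.

One correction to the statement is necessary. The continuity assumption in [1] covers the constraints but not the objective, and as printed the two inclusions that produce Kuhn–Tucker points can fail in an incomplete normed space (Example 2.1). We prove those two under condition (A) below, which is what the sum rule quoted in [1] requires and which is automatic in Banach spaces. We prove the other four as printed. In Sect. 3 we treat the quadratic programming theorem of [1].

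The ingredients are not new. The gap $f_0(x)-g(\lambda)$ already underlies the auxiliary sets of [1], and the existence of the subgradients is a special case of the known sum rule. Shifting each summand separately comes from Rockafellar's perturbation method [6]. Passing from a convex function to a sublinear one is the usual device in proofs of the sandwich and Mazur–Orlicz theorems (see e.g. Simons [7]). Our contribution is the shorter route, together with the sharper statement and the correction that it reveals.

## 2 Main Results

We keep the setting and notation of [1]. The space $X$ is a real Hausdorff locally convex space with topological dual $X^*$, and $C\subset X$ is closed and convex. The functions $f_0,\dots,f_r:X\to\mathbb R$ are convex and lower semicontinuous, with $f_1,\dots,f_r$ continuous at some point of $C$. The functions $f_{r+1},\dots,f_m$ are affine and continuous, with linear parts $df_i$. Problem (P) is to minimize $f_0$ over
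$$C_0:=\{x\in C:\ f_i(x)\le0\ \ (1\le i\le r),\quad f_i(x)=0\ \ (r<i\le m)\},$$
which is assumed nonempty. Its value is $\nu:=\inf_{C_0}f_0$. We write $\delta_S$ for the function equal to $0$ on $S$ and $\infty$ elsewhere.

Put $E_r:=\{\lambda\in\mathbb R^m:\lambda_1,\dots,\lambda_r\ge0\}$ and, with the convention $\lambda_0:=1$,
$$h_\lambda:=\sum_{i=0}^m\lambda_if_i,\qquad
L(x,\lambda):=\begin{cases}h_\lambda(x),&x\in C,\ \lambda\in E_r,\\-\infty,&x\in C,\ \lambda\notin E_r,\\ \infty,&x\notin C.\end{cases}$$
The dual function $g(\lambda):=\inf_{x\in X}L(x,\lambda)$ equals $\inf_Ch_\lambda$ on $E_r$ and $-\infty$ elsewhere. For a convex function $\varphi$ that is finite at $x$, let
$$\partial_\epsilon\varphi(x):=\{u\in X^*:\ \varphi(y)\ge\varphi(x)+u(y-x)-\epsilon\ \text{ for all }y\in X\}.$$
The approximate minimizers, Kuhn–Tucker vectors and saddle points are
$$\begin{aligned}
\mathcal O_\epsilon(\mathrm P)&:=\{x\in C_0:\ f_0(x)\le\nu+\epsilon\},\\
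\mathrm{KT}_\epsilon&:=\{\lambda\in E_r:\ g(\lambda)\ge\nu-\epsilon>-\infty\},\\
\mathrm{Sad}_\epsilon&:=\{(x,\lambda):\ L(x,\lambda')-\epsilon\le L(x,\lambda)\le L(x',\lambda)+\epsilon\ \text{ for all }(x',\lambda')\in X\times\mathbb R^m\}.
\end{aligned}$$
Finally, $\mathrm{KTC}_\epsilon$ consists of the pairs $(x,\lambda)\in C_0\times E_r$ for which
$$-\epsilon\le\sum_{i=1}^m\lambda_if_i(x)\tag{1}$$
and, for some nonnegative $\epsilon_0,\dots,\epsilon_r,\epsilon_C$ with sum at most $\epsilon$,
$$0\in\sum_{i=0}^r\partial_{\epsilon_i}(\lambda_if_i)(x)+\sum_{i=r+1}^m\lambda_i\,df_i+\partial_{\epsilon_C}\delta_C(x).\tag{2}$$
The following condition is assumed only where we say so:
$$\text{At least one of } f_0,\ \delta_C \text{ is bounded above on a nonempty open set.}\tag{A}$$

**Theorem 2.1** *Let $0\le\epsilon<\infty$. Then $\mathrm{KTC}_\epsilon\subset\mathrm{Sad}_\epsilon$, with equality if* (A) *holds. Moreover, the following inclusions hold, where* (A) *is assumed only for the two whose right-hand side is $\mathrm{KTC}_{2\epsilon}$:*

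(i) $\mathrm{Sad}_\epsilon\subset\mathcal O_{2\epsilon}(\mathrm P)\times\mathrm{KT}_{2\epsilon}$ *and* $\mathcal O_\epsilon(\mathrm P)\times\mathrm{KT}_\epsilon\subset\mathrm{Sad}_{2\epsilon}$.

(ii) $\mathrm{Sad}_\epsilon\subset\mathrm{KTC}_{2\epsilon}$ *and* $\mathrm{KTC}_\epsilon\subset\mathrm{Sad}_{2\epsilon}$.

(iii) $\mathcal O_\epsilon(\mathrm P)\times\mathrm{KT}_\epsilon\subset\mathrm{KTC}_{2\epsilon}$ *and* $\mathrm{KTC}_\epsilon\subset\mathcal O_{2\epsilon}(\mathrm P)\times\mathrm{KT}_{2\epsilon}$.

*Remark 2.1* To split $f_0$ from $\delta_C$, the sum rule quoted in [1] needs one of them to be continuous at a point of $C$, which implies (A). Thus Theorem 2.1 covers every case to which the original argument applies. Moreover, (A) is automatic if $X$ is barrelled, and in particular if $X$ is a Banach or Fréchet space. Indeed, the set $\{y:\max(f_0(y),f_0(-y))\le f_0(0)+1\}$ is closed, convex, symmetric and absorbing, so in such a space it is a neighborhood of $0$.

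We use the Hahn–Banach theorem in its basic form: *every sublinear function $p:V\to\mathbb R$ on a real vector space $V$ has a linear minorant.*

*Proof of Theorem 2.1* For $(x,\lambda)\in C_0\times E_r$, consider the following condition on $s$:
$$f_0(x)-\epsilon\le s\le g(\lambda)+\epsilon.\tag{3}$$

*Step 1: Assertion* (i). By definition, $(x,\lambda)\in\mathcal O_\epsilon(\mathrm P)\times\mathrm{KT}_\epsilon$ if and only if (3) holds for $s=\nu$.

For any $x\in X$ we have $\sup_{\lambda'}L(x,\lambda')=f_0(x)+\delta_{C_0}(x)$, because $\lambda'=0$ is optimal at a feasible point and a violated constraint makes the supremum infinite. Hence the saddle point inequalities say that
$$f_0(x)+\delta_{C_0}(x)-\epsilon\le L(x,\lambda)\le g(\lambda)+\epsilon .$$
The left side is never $-\infty$ and the right side is never $+\infty$, so they force $(x,\lambda)\in C_0\times E_r$. Thus $\mathrm{Sad}_\epsilon$ is described by (3) with $s=h_\lambda(x)$.

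Since $h_\lambda\le f_0$ on $C_0$, both $\nu$ and $h_\lambda(x)$ lie in the interval $[g(\lambda),f_0(x)]$. If either satisfies (3), this interval has length at most $2\epsilon$, so all of its points satisfy (3) with $2\epsilon$ in place of $\epsilon$. This proves (i).

*Step 2: $\mathrm{KTC}_\epsilon\subset\mathrm{Sad}_\epsilon$.* Condition (1) is the left half of (3) for $s=h_\lambda(x)$. Given (2), add the corresponding subgradient inequalities at a point $c\in C$. The linear terms cancel and leave $h_\lambda(c)\ge h_\lambda(x)-\epsilon$. Taking the infimum over $c$ gives the right half.

*Step 3: $\mathrm{Sad}_\epsilon\subset\mathrm{KTC}_\epsilon$ under* (A). Let $(x,\lambda)\in\mathrm{Sad}_\epsilon$. Then (1) holds and $g(\lambda)$ is finite, and we must prove (2). For $c\in C$ and $v=(v_0,\dots,v_m)\in X^{m+1}$, put
$$F(c,v):=\sum_{i=0}^m\lambda_if_i(c+v_i)-g(\lambda),\qquad p(v):=\inf_{t>0,\ c\in C}tF(c,v/t).$$
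Clearly $p<\infty$ and $p$ is positively homogeneous. Also $p(0)=0$, since $F(c,0)\ge0$. As $F$ is jointly convex,
$$tF\Big(c,\frac vt\Big)+t'F\Big(c',\frac{v'}{t'}\Big)\ge(t+t')F\Big(\frac{tc+t'c'}{t+t'},\frac{v+v'}{t+t'}\Big)\ge p(v+v').$$
The choice $v'=-v$, with $t'$ and $c'$ fixed, shows that $p(v)>-\infty$. Taking infima then shows that $p$ is subadditive. By the Hahn–Banach theorem, there are linear functionals $u_0,\dots,u_m$ on $X$ with
$$\sum_{i=0}^m u_i(v_i)\le p(v)\le F(c,v)\qquad\text{for all }v\in X^{m+1},\ c\in C.$$
Set $u_C:=-\sum_{i=0}^mu_i$ and substitute $v_i=y_i-c$. For all $y_0,\dots,y_m\in X$ and $c\in C$, this gives
$$\sum_{i=0}^m\big[\lambda_if_i(x)+u_i(y_i-x)-\lambda_if_i(y_i)\big]+\big[u_C(c-x)\big]\le h_\lambda(x)-g(\lambda)\le\epsilon .$$
Each bracket has its own variable and vanishes when that variable equals $x$. Therefore the suprema $\epsilon_0,\dots,\epsilon_m,\epsilon_C$ of the brackets are nonnegative and have sum at most $\epsilon$. By their definition, for all $y\in X$,
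$$\lambda_if_i(y)\ge\lambda_if_i(x)+u_i(y-x)-\epsilon_i,\qquad\delta_C(y)\ge u_C(y-x)-\epsilon_C.\tag{4}$$
For $i>r$ the bracket is $(u_i-\lambda_i\,df_i)(y_i-x)$, and it is bounded above, so $u_i=\lambda_i\,df_i$.

It remains to check continuity. A linear functional that is bounded above on a nonempty open set is continuous. By (4), this applies to $u_1,\dots,u_m$ and, under (A), to one of $u_0,u_C$. The remaining one is continuous because all of them sum to zero. Thus (4) gives (2).

Assertions (ii) and (iii) follow from Steps 1–3, since the sets increase with $\epsilon$. □

*Remark 2.2* Condition (A) was used only for the continuity of $u_0$ and $u_C$. Hence all six inclusions hold under exactly the hypotheses printed in [1] if the subgradients of $f_0$ and $\delta_C$ are allowed to be arbitrary linear functionals. The proof uses neither the closedness of $C$ nor lower semicontinuity.

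*Remark 2.3* The factor $2$ is superfluous in (ii), but it is optimal in (i) and (iii). Take $X=\mathbb R$, $C=[0,1]$, $m=r=1$, $f_0(x)=x$ and $f_1(x)=-x$. By (3), the pair $(1,\frac12)$ lies in $\mathrm{Sad}_{1/2}$, and it lies in $\mathcal O_\tau(\mathrm P)\times\mathrm{KT}_\tau$ only for $\tau\ge1$. The pair $(1,2)$ lies in $\mathcal O_1(\mathrm P)\times\mathrm{KT}_1$, and it lies in $\mathrm{Sad}_\tau=\mathrm{KTC}_\tau$ only for $\tau\ge2$.

We now show that (A) cannot simply be deleted. Wachsmuth [8] used the space of finitely supported sequences to show that the exact sum rule and Fenchel duality can fail for finite lower semicontinuous convex functions. The following example is of the same kind and rules out every tolerance at once.

*Example 2.1* Let $X$ be the space of pairs $(a,b)$ of finitely supported real sequences, with the $\ell_2$ norm. Let $m=r=1$, $f_1\equiv-1$, and
$$C:=\{(a,b):\ b_n=na_n\text{ for all }n\ge1\},\qquad f_0(a,b):=\sum_n|a_n|-\sum_n\frac{b_n}n .$$
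The set $C$ is a closed subspace. The first sum is a supremum of continuous convex functions and the second is a continuous linear functional, so the standing hypotheses hold. On $C$ we have $f_0=\sum_n(|a_n|-a_n)\ge0=f_0(0)$. Hence the pair $x=0$, $\lambda=0$ belongs to both $\mathrm{Sad}_0$ and $\mathcal O_0(\mathrm P)\times\mathrm{KT}_0$.

Nevertheless, $\mathrm{KTC}_\tau$ is empty for every $\tau<\infty$. A constant function has no approximate subgradient other than $0$, so (2) would provide $u\in X^*$ with $u-f_0$ bounded above on $X$ and $-u$ bounded above on $C$. A linear functional that is bounded above on a subspace vanishes there. Thus $u=0$ on $C$, and $u(0,b)=-\sum_nb_n/n$. For the unit vectors $e_n$, it follows that
$$u(e_n,0)=-u(0,ne_n)=1 .$$
So $u$ takes the value $k$ at the vector $(e_1+\dots+e_k,0)$, whose norm is $\sqrt k$. This contradicts the continuity of $u$.

## 3 Applications

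In [1, Theorem 3.1], the approximate Kuhn–Tucker conditions are used to turn an approximate dual solution of a quadratic program into an approximate primal solution. We show that the inequality $h_\lambda\le f_0$ on $C_0$, which drove Step 1, gives that result directly. Estimate (6) below is familiar from the analysis of dual gradient methods (see e.g. [9]), and the use of the modulus to restore feasibility is taken from [1].

Let $\mathcal H$ be a Hilbert space, $q\in\mathcal H$ and $b\in\mathbb R^N$, and let $A:\mathcal H\to\ell_\infty^N$ be linear and continuous. Let $Q$ be a continuous nonnegative self-adjoint operator whose restriction to $\mathrm{Ker}(Q)^\perp$ has a continuous inverse $Q^{-1}$. Problem (P) is now
$$\min\ f_0(x):=\tfrac12\langle Qx,x\rangle+\langle q,x\rangle\quad\text{s.t.}\quad Ax\le b.$$
Give $Z:=\mathrm{Ker}(Q)$ a norm $\|\cdot\|_Z$, and let $\|q\|_{Z^*}$ be the norm of $\langle q,\cdot\rangle$ on $Z$. We take this number to be finite, since the bound of [1] is otherwise vacuous. As in [1], we assume that $A$ has finite *modulus* $\kappa$ on $Z$: for each $w\in\mathbb R^N$ there is $z(w)\in Z$ with $Az(w)\le w$ and $\|z(w)\|_Z\le\kappa\|w\|_\infty$. With $\beta:=\kappa\|q\|_{Z^*}$, we then have
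$$Az(w)\le w,\qquad\langle q,z(w)\rangle\le\beta\|w\|_\infty.\tag{5}$$

**Theorem 3.1** *In this setting, suppose that $\nu>-\infty$ and that there is no duality gap. Let $\epsilon,\epsilon_0\ge0$ and let $\lambda$ be an $\epsilon$-maximizer of $g$, so that $g(\lambda)\ge\nu-\epsilon$. Put $\hat y:=-Q^{-1}(A^t\lambda+q)$, and let $\hat z$ be an $\epsilon_0$-minimizer of $\langle q,z\rangle$ over $\{z\in Z:Az\le b-A\hat y\}$. Define*
$$M:=\beta\,\|A:\mathrm{Ker}(Q)^\perp\to\ell_\infty^N\|,\qquad K:=\sqrt{4\|Q\|(\epsilon-\nu+\beta\|b\|_\infty)+2\|q\|^2}.$$
*Then $\hat y+\hat z\in\mathcal O_{\epsilon'}(\mathrm P)$, where*
$$\epsilon':=\big(\min\{K,M\}+M\big)\sqrt{2\|Q^{-1}\|\epsilon}+\epsilon_0 .$$

*Remark 3.1* The tolerance obtained in [1] is $4\epsilon+4(K+M)\sqrt{\|Q^{-1}\|\epsilon}+2\epsilon_0$, which is at least $2\epsilon'$.

*Proof* Since $g(\lambda)>-\infty$, we have $\lambda\ge0$ and $A^t\lambda+q\perp Z$. So $\hat y$ is well defined, and the gradient of $h_\lambda$ vanishes there. For every feasible $x$, it follows that
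$$\tfrac12\langle Q(x-\hat y),x-\hat y\rangle=h_\lambda(x)-g(\lambda)\le f_0(x)-\nu+\epsilon.\tag{6}$$
At $x=z(b)$ this gives $\langle Q\hat y,\hat y\rangle\le2(\beta\|b\|_\infty-\nu+\epsilon)$, and so
$$\|A^t\lambda\|^2=\|Q\hat y+q\|^2\le2\|Q\|\langle Q\hat y,\hat y\rangle+2\|q\|^2\le K^2.$$

Now write an arbitrary feasible point as $x=\hat y+d+z$ with $d\perp Z$ and $z\in Z$. By (6),
$$\|d\|^2\le2\|Q^{-1}\|\,(f_0(x)-\nu+\epsilon).\tag{7}$$
By (5), we have $A(z+z(Ad))\le b-A\hat y$, so the choice of $\hat z$ gives
$$\langle q,\hat z\rangle\le\langle q,z\rangle+M\|d\|+\epsilon_0.$$
The gradient of $f_0$ at $\hat y$ is $-A^t\lambda$, so convexity gives $f_0(\hat y)\le f_0(\hat y+d)+\langle\lambda,Ad\rangle$. Adding these two inequalities, we obtain
$$f_0(\hat y+\hat z)\le f_0(x)+\langle\lambda,Ad\rangle+M\|d\|+\epsilon_0.$$
Here $\langle\lambda,Ad\rangle\le K\|d\|$. By (5), we also have
$$\langle\lambda,Ad\rangle\le-\langle\lambda,Az(-Ad)\rangle=\langle q,z(-Ad)\rangle\le M\|d\|.$$
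Insert (7) and let $f_0(x)$ tend to $\nu$. Since $\hat y+\hat z$ is feasible, the assertion follows. □

*Example 3.1* (Support Vector Machines) Consider the support vector machine problem with regularization parameter $\gamma>0$ and feature vectors of norm at most $R$. It is shown in [1, Example 3.1] that the hypotheses above hold with $\beta=1$, $M\le R$ and $\|Q^{-1}\|=1/(2\gamma)$. By Theorem 3.1, a dual solution of accuracy $\epsilon$ therefore yields a primal solution of accuracy
$$2R\sqrt{\epsilon/\gamma}+\epsilon_0 .$$
For other primal guarantees specific to this problem, see [10, 11].
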